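# Nonlinear Matrix Completion under Arbitrary Missingness: Polynomial-Time Rates and an Alignment Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear matrix completion seeks to recover an $n\times n$ matrix $\Theta_{ij}=f(u_i,v_j)$ from noisy entries, when both the function $f$ and the latent positions are unknown. Existing fast rates for efficient methods assume uniform sampling or an overlap condition. We study the problem when the observation probabilities are unknown and arbitrary. Let $f$ be $\gamma$-Hölder with $\gamma\le1$, let the positions lie in dimension $d$, and suppose that $\alpha=\gamma/d\le1/2$, which covers every $d\ge2$. With $\Delta$ observations per row on average, we give a polynomial-time estimator whose prediction risk is, up to logarithms,
$$
\min\Big\{\Delta^{-\frac{2\alpha}{1+2\alpha}},\ \frac{\sqrt n}{\Delta}\Big\}+\Delta^{-\frac{2\alpha}{1+\alpha}} .
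$$
We prove a matching lower bound for estimators of polylogarithmic degree. The last term reflects the difficulty of aligning separately observed parts of the matrix. It creates a low-degree computational gap in regimes where uniform sampling has none. When a constant fraction of the entries is observed and $d\ge3\gamma$, our estimator attains the minimax rate up to logarithms, whatever the missingness pattern.

## 1 Introduction

In recommender systems, panel studies and mobile health trials, the analyst rarely chooses which entries of a data matrix are seen. Users rate what they expect to like, and some treatments are never offered to some patients. Observation probabilities are therefore uneven, often zero, and tied to the same hidden features that drive the outcomes.

A standard model for the outcomes is $\Theta_{ij}=f(u_i,v_j)$, with $f$ an unknown regular function of hidden row and column features. Under uniform sampling, it can be estimated by spectral methods (Chatterjee, 2015; Xu, 2018) or by nearest neighbors (Li et al., 2020). Sadhukhan et al. (2024) showed that averaging over similar rows and similar columns together can even reach the minimax rate. Their extension to non-uniform sampling assumes that rows and columns overlap enough, and that every neighborhood built by the algorithm is sufficiently observed.

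Without such assumptions, two rows can only be compared where both are observed. Similarity is then not transitive, and a row can look like a good neighbor because of columns that are irrelevant to the entry being predicted. This leaves a basic question open: what can be achieved efficiently when nothing is assumed about the observation probabilities? We answer it for $\gamma\le\min\{1,d/2\}$, with computational optimality understood in the low-degree framework. Our contributions are the following.

- We design a procedure that selects neighbors separately for each entry, by repeatedly testing rows on the columns that still lack neighbors. Its guarantee holds for every observation pattern (Lemma 4.1).
- We deduce a polynomial-time estimator with risk $\sqrt n/\Delta+\Delta^{-2\alpha/(1+\alpha)}$, up to logarithms, for all observation probabilities (Theorem 4.2). Beyond $\Delta=n^{1/2+\alpha}$, this improves on the rate of max-norm regularization, the standard distribution-free method (Proposition 4.3).
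- We show that the term $\Delta^{-2\alpha/(1+\alpha)}$ is unavoidable for low-degree estimators, even if $f$ is known (Theorem 5.1).
- With a second lower bound, we obtain matching rates for all $1\le\Delta\le n$ (Corollary 5.3). We compare them with the rate attainable in unlimited time (Proposition 5.4).

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ with $n\ge2$, and $\Lambda=\lceil\log_2n\rceil+1$. An entry is a pair $e=(i,j)\in[n]^2$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $(\gamma,d)$.

### 2.1 Setting and Objective

**Assumption 2.1 (Latent factor model).** We have $\Theta_{ij}=f(u_i,v_j)$ for arbitrary points $u_i,v_j\in[0,1]^d$ and a function $f:[0,1]^{2d}\to[-1,1]$ with $|f(z)-f(z')|\le\|z-z'\|_\infty^\gamma$. Moreover $\gamma\in(0,1]$ and $\alpha:=\gamma/d\le1/2$.

**Assumption 2.2 (Observations).** The variables $A_e\sim\mathrm{Ber}(p_e)$ and $\xi_e$ are all independent. The noise satisfies $\mathbb E\xi_e=0$, $\mathbb E\xi_e^2=\sigma^2$ and $\mathbb E\exp(t\xi_e)\le\exp(t^2/2)$ for all real $t$. We observe the *pattern* $G=\{e:A_e=1\}$ and the values $Y_e=\Theta_e+\xi_e$ for $e\in G$.

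The *mechanism* $p\in[0,1]^{n\times n}$ is unknown. It may depend in any way on $f$ and on the latent positions, and it may be a deterministic pattern of zeros and ones. We set $N=\sum_ep_e=n\Delta$ and suppose that $\Delta\ge1$. Our estimators are given $\Delta$, $\gamma$, $d$ and $\sigma^2$.

The objective is the prediction risk at an entry drawn from the same mechanism:
$$
\mathcal R(\widehat\Theta)=\frac1N\,\mathbb E\|\widehat\Theta-\Theta\|_p^2,\qquad \|X\|_p^2:=\sum_ep_eX_e^2 .
$$
Some weighting is necessary, since entire rows may be unobservable. If $p_e\ge c\Delta/n$ for all $e$, the usual mean squared error is at most $\mathcal R/c$.

### 2.2 Low-Degree Estimators

An estimator has *degree at most $D$* if, for each pattern $G$, every $\widehat\Theta_e$ is a finite sum of square-integrable functions that each involve at most $D$ of the values $(Y_{e'})_{e'\in G}$. The dependence on $G$ is unrestricted. This is the notion of coordinate degree (Hopkins, 2018; Kunisky, 2024), and it includes all polynomials of degree $D$.

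Failure at polylogarithmic degree is standard evidence of computational hardness (Schramm and Wein, 2022). Our computational lower bounds are unconditional theorems about this class. They are not proofs against every polynomial-time algorithm.

## 3 Related Work

**Latent variable models under uniform sampling.** Gao et al. (2015) obtained minimax rates for graphon estimation using exponential-time least squares. Singular value thresholding attains $\Delta^{-2\alpha/(1+2\alpha)}$ (Xu, 2018). Neighborhood methods were studied by Zhang et al. (2017), Li et al. (2020) and Borgs et al. (2022). The closest work is that of Sadhukhan et al. (2024). For constant $p$ and uniform latent positions, their bound with optimized radii is, at a fixed confidence level, of order
$$
\sqrt n/\Delta+N^{-\alpha/(1+\alpha)} .\tag{1}
$$
These methods exploit the fact that the squared distance between two noisy vectors of length $L$ can be tested at resolution $\sqrt L$ (Baraud, 2002). Marienwald et al. (2021) use the same test-then-average principle to estimate many means. Our tests are of this kind. What is new is the choice of the coordinates on which they are run.

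**Non-uniform sampling.** Other approaches impose structure on $p$ (Ma and Chen, 2019), or a linear factor model with fully observed anchor submatrices (Agarwal et al., 2023). Max-norm regularization has guarantees for every sampling distribution (Srebro and Shraibman, 2005; Foygel and Srebro, 2011; Cai and Zhou, 2016), and we use it in the sparsest regime. For noiseless binary matrices with $k$ row types revealed in adversarial order, Goldman and Warmuth (1995) use pairwise weights to obtain a mistake bound of order $kn+n^{3/2}\sqrt{\log k}$. That bound pools rows only, while our rate requires pooling both rows and columns in the presence of noise.

**Computational lower bounds.** We use the cumulant method of Schramm and Wein (2022), in the dual form of Sohn and Wein (2025). Luo and Gao (2024) applied the cumulant method to graphon estimation with a planted partition prior. Our alignment construction is related to the hardness of detecting correlation between relabeled random graphs (Ding et al., 2023) and to bounds for estimation under hidden permutations (Even et al., 2025).

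## 4 Efficient Estimation for Every Mechanism

We first work with a fixed pattern $G$, and then extend the estimator to unobserved entries. Proofs are given in Appendix A.

### 4.1 Selecting Neighbors by Repeated Testing

Let $T=\Lambda^2$. Each entry receives an independent label. The label equals each $t\in[T]$ with probability $1/(2T)$, and equals *average* or *query* with probability $1/4$ each. Let $F_t$, $\mathcal A$ and $\mathcal Q$ be the corresponding subsets of $G$, and set
$$
G_t=G\setminus(F_1\cup\dots\cup F_t),\qquad \eta_t=\frac1{2T-t+1}.
$$
Thus $\eta_t$ is the conditional probability that an entry of $G_{t-1}$ belongs to $F_t$. For a large absolute constant $C_0$ and $s\in[\Lambda]$, define a tolerance and a minimal overlap:
$$
\beta_s=2^{s-\Lambda},\qquad \tau_s=C_0\Lambda^5/\beta_s^2 .
$$

> **Algorithm 1: Neighbor selection for row $i$**
>
> **Input:** a neighborhood size $m$. Set $J=\{j:(i,j)\in G\}$.
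>
> **For** each scale $s=1,\dots,\Lambda$, reset $V=[n]\setminus\{i\}$ and run the rounds $t=(s-1)\Lambda+1,\dots,s\Lambda$:
>
> 1. **Compare.** For $l\in V$, let $O_l=\{j\in J:(l,j)\in G_{t-1}\}$ and
> $$\widehat X_l=\eta_t^{-2}\sum_{j\in O_l}\mathbf 1\{(i,j),(l,j)\in F_t\}\big((Y_{ij}-Y_{lj})^2-2\sigma^2\big).$$
> 2. **Test.** Keep in $V$ only the rows with $|O_l|\ge\tau_s$ and $\widehat X_l\le2\beta_s|O_l|$.
> 3. **Count.** For $j\in J$, let $K_j=\{(l,j)\in G_t:l\in V\}$. Let $\bar K$ be the mean of $|K_j|$ over $J$, or $0$ if $J$ is empty.
> 4. **Assign.** If $\bar K\ge2m$, then for every $j\in J$ with $|K_j|\ge\bar K/2$, set $\mathcal N(i,j)=K_j$ and remove $j$ from $J$.
> 5. **Discard.** Remove from $J$ all $j$ with $(i,j)\in F_t$.

A successful test certifies only that two rows are close on average over their overlap. Summing these certificates weights column $j$ by $|K_j|$. They are therefore informative for the well-covered columns, which are the ones assigned in Step 4. The remaining columns are tested again on fresh data. Their coverage halves each time, so few rounds are needed.

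Running the algorithm on every row gives *vertical* neighborhoods $\mathcal N(e)$, each contained in the column of $e$ and of size at least $m$. Running it on the transposed data, with the same labels, gives *horizontal* neighborhoods $\mathcal N'(e)$. Some entries receive no neighborhood. We measure the quality of the output by
$$
\operatorname{cost}(\mathcal N)=\sum_{e\text{ assigned}}\frac1{|\mathcal N(e)|}\sum_{g\in\mathcal N(e)}(\Theta_e-\Theta_g)^2+\#\{e\in G_T\text{ unassigned}\}.
$$

**Lemma 4.1.** *Fix any pattern $G$ and an integer $m\ge C_0\Lambda$. With probability at least $1-n^{-2}$, every neighborhood has at least one eighth of its entries in $\mathcal A$, and*
$$
\operatorname{cost}(\mathcal N)+\operatorname{cost}(\mathcal N')\lesssim\Lambda^2|G|^{1-2\alpha}(mn)^{2\alpha}+\Lambda^{9/2}n^{3/2}.
$$

### 4.2 Controlling the Risk of Two-Sided Averaging

Averaging horizontally and then vertically pools about $m^2$ observations. However, one entry may belong to many vertical neighborhoods, in which case its error would be copied many times. We prevent this by symmetrizing the vertical weights.

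> **Algorithm 2: Two-sided averaging on $\mathcal Q$**
>
> 1. **Horizontal step.** For $e\in\mathcal Q$, let $Z_e$ be the mean of $Y$ over $\mathcal N'(e)\cap\mathcal A$, provided $\mathcal N'(e)$ exists and at least one eighth of it lies in $\mathcal A$. Otherwise let $Z_e=0$.
> 2. **Weights.** For $e\in\mathcal Q$ and $g\in G$, let $R_{eg}=\mathbf 1\{g\in\mathcal N(e)\}/|\mathcal N(e)|$, or $0$ if $\mathcal N(e)$ does not exist. With $w_g=\sum_{e\in\mathcal Q}R_{eg}$, set
> $$W_{ee'}=\sum_{g:\,w_g>0}R_{eg}R_{e'g}/w_g .$$
> 3. **Output** $\widetilde\Theta=WZ$.

Neither algorithm reads the value of a query entry. We can therefore estimate any $e\in[n]^2$, observed or not: add $e$ to the pattern, set its label to *query*, run both algorithms, and let $\widehat\Theta_e$ be the output at $e$. This takes polynomial time.

**Theorem 4.2.** *Under Assumptions 2.1 and 2.2, for every mechanism $p$, this estimator with $m=\lceil C_0\Lambda\Delta^{\alpha/(1+\alpha)}\rceil$ satisfies*
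$$
\mathcal R(\widehat\Theta)\lesssim\Lambda^5\Big(\frac{\sqrt n}\Delta+\Delta^{-\frac{2\alpha}{1+\alpha}}\Big).
$$

**Discussion.** The bound depends on the mechanism only through its total mass. Its first term, the price of testing, is the same as in the uniform-sampling bound (1). Its second term is the minimax rate for a fully observed $\Delta\times\Delta$ matrix.

### 4.3 The Sparse Regime

When $\Delta$ is small, rows may not overlap at all. We then use least squares under a constraint on the max norm
$$
\|X\|_{\max}=\min\big\{\max_i\|x_i\|_2\,\max_j\|y_j\|_2:\ X_{ij}=\langle x_i,y_j\rangle\big\},
$$
which is a semidefinite program. The next bound combines the classical analysis of this estimator with a multiscale approximation.

**Proposition 4.3.** *For a suitable radius $\rho=\rho(\Delta,\gamma,d)$ and every mechanism $p$, least squares over $\{X\in[-1,1]^{n\times n}:\|X\|_{\max}\le\rho\}$ has risk $\lesssim\Lambda\,\Delta^{-2\alpha/(1+2\alpha)}$.*

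## 5 Computational Lower Bounds

In the next two results, the noise is standard Gaussian and the latent positions are independent and uniform. The function $f$ is drawn from a prior on functions satisfying Assumption 2.1, and the risk is averaged over these draws. The estimator is allowed to know both $p$ and $f$. Proofs are given in Appendices B and C.

### 5.1 The Alignment Barrier

Partition $[n]$ into groups with sizes in $[\Delta,4\Delta]$. The *block mechanism* sets $p_{ij}=\Delta/|I|$ if $i$ and $j$ belong to the same group $I$, and $p_{ij}=0$ otherwise.

**Theorem 5.1.** *Under the block mechanism, for every $D\ge1$ there is a prior on $f$ such that every estimator of degree at most $D$ has risk $\gtrsim D^{-12}\Delta^{-2\alpha/(1+\alpha)}$.*

All blocks share the same $f$, so an unconstrained estimator can pool them. To benefit from this, one must match the latent cells of a block with those of $f$. This amounts to matching two weakly correlated random matrices under unknown row and column permutations, which low-degree estimators cannot do.

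### 5.2 The Full Rate

**Proposition 5.2.** *Under the mechanism $p\equiv\Delta/n$, for every $D\ge1$ there is a prior on $f$ such that every estimator of degree at most $D$ has risk $\gtrsim D^{-14}\min\{\Delta^{-2\alpha/(1+2\alpha)},\sqrt n/\Delta\}$.*

Taking the better of the two estimators and the worse of the two mechanisms gives the main result.

**Corollary 5.3.** *Let $1\le\Delta\le n$ and*
$$
r(n,\Delta)=\min\Big\{\Delta^{-\frac{2\alpha}{1+2\alpha}},\frac{\sqrt n}\Delta\Big\}+\Delta^{-\frac{2\alpha}{1+\alpha}} .
$$
*A polynomial-time estimator has risk $\lesssim\Lambda^5r(n,\Delta)$ on all instances satisfying Assumptions 2.1 and 2.2 with $\sum_ep_e=n\Delta$. Every estimator of degree at most $D$ has risk $\gtrsim D^{-14}r(n,\Delta)$ on some such instance.*

The rate has three regimes. The last one is a nontrivial range when $\alpha<1/3$.

| Observations per row | Order of $r(n,\Delta)$ | Upper bound | Hard mechanism |
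|---|---|---|---|
| $\Delta\le n^{1/2+\alpha}$ | $\Delta^{-2\alpha/(1+2\alpha)}$ | Proposition 4.3 | uniform |
| $n^{1/2+\alpha}\le\Delta\le n^{(1+\alpha)/(2-2\alpha)}$ | $\sqrt n/\Delta$ | Theorem 4.2 | uniform |
| $\Delta\ge n^{(1+\alpha)/(2-2\alpha)}$ | $\Delta^{-2\alpha/(1+\alpha)}$ | Theorem 4.2 | block |

For comparison, the usual block least squares argument (Gao et al., 2015) is insensitive to the mechanism.

**Proposition 5.4.** *An exponential-time estimator has risk $\lesssim\Lambda(N^{-\alpha/(1+\alpha)}+1/\Delta)$ for every mechanism. Under $p\equiv\Delta/n$, every estimator has worst-case risk $\gtrsim N^{-\alpha/(1+\alpha)}$.*

**Example 5.5 (A constant fraction observed).** If $\Delta\asymp n$ and $d\ge3\gamma$, then $r(n,\Delta)\asymp N^{-\alpha/(1+\alpha)}\asymp n^{-2\gamma/(\gamma+d)}$. Theorem 4.2 therefore attains the minimax rate up to logarithms, with no condition on which entries are missing. This conclusion does not involve the low-degree framework.

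**Example 5.6 (A gap caused by missingness).** Take $\gamma=1$, $d=5$ and $\Delta=n^{4/5}$, and ignore logarithms. The minimax rate is $n^{-3/10}$, both under uniform sampling and in the worst case over mechanisms. Under uniform sampling and uniform positions, it is attained efficiently by (1). Over arbitrary mechanisms, Corollary 5.3 gives $n^{-4/15}$, and its lower bound also uses uniform positions. The max-norm bound is $n^{-8/35}$.

## 6 Conclusion

We obtained polynomial-time rates for nonlinear matrix completion that require no assumption on the observation probabilities, together with matching low-degree lower bounds. Arbitrary missingness has one computational cost beyond those of uniform sampling: the nonparametric term is governed by $\Delta^2$ observations instead of $n\Delta$.

Three questions remain. Our results do not cover $\gamma>1$, or $d=1$ with $\gamma>1/2$. Our tests rely on a common known noise variance, so heteroscedastic noise requires another idea. Finally, it would be valuable to derive the alignment barrier by reduction from a standard hardness assumption.

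## Appendix A. Proofs of the Upper Bounds

### A.1 Proof of Lemma 4.1

We treat the vertical neighborhoods. The horizontal ones are symmetric.

**Reference partitions.** For each scale $s$, set
$$
k_s=\big\lceil(4/\beta_s)^{1/(2\alpha)}+\sqrt{n\tau_s}/m\big\rceil .
$$
Cut $[0,1]^d$ into $\lfloor k_s^{1/d}\rfloor^d$ equal cubes and group the rows according to the cube containing $u_i$. Subdivide the groups into at most $2k_s$ *classes* in total, each of size at most $\lceil n/k_s\rceil$. Two distinct rows $i,l$ of one class are called *mates*. Each row has at most $n/k_s$ mates, and they satisfy
$$
(\Theta_{ij}-\Theta_{lj})^2\le4k_s^{-2\alpha}\le\beta_s\quad\text{for all }j.\tag{2}
$$
These partitions are deterministic and are used only in the analysis.

**The good event.** In a given round for row $i$, let $X_l=\sum_{j\in O_l}(\Theta_{ij}-\Theta_{lj})^2$. We claim that the following statements hold together with probability at least $1-n^{-2}/2$.

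- (a) Whenever $|O_l|\ge\tau_s$, we have $|\widehat X_l-X_l|\le\beta_s|O_l|$.
- (b) Whenever $|O_l|\ge\tau_s$, at least half of the $j\in O_l$ satisfy $(l,j)\in G_t$.
- (c) Every neighborhood has at least one eighth of its entries in $\mathcal A$.
- (d) If a class has at least $20m$ entries of $G$ in some column, at least $5m$ of them lie in $G_T$.

Let $\mathcal F_t$ be generated by $F_1,\dots,F_t$ and the values observed on these sets. The set $O_l$ of round $t$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the entries of $G_{t-1}$ enter $F_t$ independently with probability $\eta_t\in[1/(2T),1/T]$, and their noise keeps its original law. Hence $\widehat X_l$ has conditional mean $X_l$. It is a sum of $|O_l|$ independent terms whose $r$-th absolute moments are at most $r!\,C^r\eta_t^{2-2r}$. Bernstein's inequality bounds the probability that (a) fails in one comparison by
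$$
2\exp(-c\eta_t^2\beta_s^2|O_l|)\le2\exp(-cC_0\Lambda/4).
$$

The other three statements are Chernoff bounds. For (b), each entry survives the round with probability at least $3/4$. For (c), a neighborhood assigned in round $t$ is an $\mathcal F_t$-measurable subset of $G_t$ of size at least $m$, and its entries belong to $\mathcal A$ independently with conditional probability at least $1/4$. For (d), each entry belongs to $G_T$ with probability $1/2$. Each failure probability is at most $\exp(-cC_0\Lambda)$. There are $O(n^2T)$ events, so the claim holds for $C_0$ large enough. We work on this event from now on.

**Cost of one round.** A row kept in Step 2 satisfies $X_l\le3\beta_s|O_l|$ by (a). Using (b), we obtain at Step 3
$$
\sum_{j\in J}\sum_{g\in K_j}(\Theta_{ij}-\Theta_g)^2\le3\beta_s\sum_{l\in V}|O_l|\le6\beta_s\sum_{j\in J}|K_j|=6\beta_s\bar K|J| .
$$
Assigned columns have $|K_j|\ge\bar K/2$. The round therefore adds at most $12\beta_s|J|$ to the cost.

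Let $U_s$ be the set of entries $(i,j)$ such that $j$ remains in the set $J$ of row $i$ after scale $s$, with $U_0=G$. Every unassigned entry of $G_T$ lies in $U_\Lambda$. Thus
$$
\operatorname{cost}(\mathcal N)\le12\Lambda\sum_{s=1}^\Lambda\beta_s|U_{s-1}|+|U_\Lambda| .\tag{3}
$$

**Entries left after one scale.** Fix $i$ and $s$. During the scale, the sets $V$, $J$, $O_l$ and $K_j$ can only shrink. After a round with $\bar K\ge2m$, all remaining columns have $|K_j|<\bar K/2$, so the next value of $\bar K$ is at most half the current one. Since $\bar K\le n\le2^{\Lambda-1}$ initially, some round of the scale has $\bar K<2m$. Let $J_i$ be the set $J$ at the start of that round.

By (2) and (a), a mate with $|O_l|\ge\tau_s$ in that round has passed all tests of the scale so far, and hence belongs to $V$. Any other mate has fewer than $\tau_s$ entries of $G_T$ in the columns $J_i$. Therefore
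$$
\sum_{j\in J_i}\#\{\text{mates }l:(l,j)\in G_T\}\le2m|J_i|+n\tau_s/k_s .\tag{4}
$$

Call $(i,j)\in G$ *light* if the class of $i$ has fewer than $20m$ entries of $G$ in column $j$. Let $\ell_i$ be the number of light entries of row $i$, so that $\sum_i\ell_i\le40mk_sn$. By (d), each $j\in J_i$ with $(i,j)$ not light contributes at least $5m-1\ge4m$ to the left side of (4). This gives $|J_i|\le2\ell_i+n\tau_s/(2mk_s)$. Summing over $i$,
$$
|U_s|\le80mk_sn+\frac{n^2\tau_s}{2mk_s}\lesssim mn\beta_s^{-1/(2\alpha)}+n^{3/2}\sqrt{\tau_s}.
$$
We also have $|U_s|\le|G|$, and $\min\{x,y\}\le x^{1-2\alpha}y^{2\alpha}$ because $2\alpha\le1$. Hence
$$
\beta_s|U_s|\lesssim|G|^{1-2\alpha}(mn)^{2\alpha}+\Lambda^{5/2}n^{3/2}.
$$
We conclude by inserting this in (3), using $\beta_s=2\beta_{s-1}$, $\beta_\Lambda=1$ and $\beta_1|U_0|\le n$. ∎

### A.2 Proof of Theorem 4.2

**Properties of the weights.** Fix $G$ and let $\theta=(\Theta_e)_{e\in\mathcal Q}$. The matrix $W$ is positive semidefinite with nonnegative entries. Its row $e$ sums to $1$ if $\mathcal N(e)$ exists, and to $0$ otherwise. Hence $0\preceq W\preceq I$. Since $R_{eg}\le1/m$,
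$$
\|W\|_F^2\le\operatorname{tr}W=\sum_{g:\,w_g>0}\frac1{w_g}\sum_eR_{eg}^2\le\frac{|G|}m .\tag{5}
$$
The inequality $(\Theta_e-\Theta_{e'})^2\le2(\Theta_e-\Theta_g)^2+2(\Theta_{e'}-\Theta_g)^2$ gives
$$
\sum_{e,e'}W_{ee'}(\Theta_e-\Theta_{e'})^2\le4\sum_{e,g}R_{eg}(\Theta_e-\Theta_g)^2 .
$$
Using Jensen's inequality for the assigned entries and $|\Theta_e|\le1$ for the others, we get $\|W\theta-\theta\|^2\le4\operatorname{cost}(\mathcal N)$.

**Variance.** Condition on all labels and on $\mathcal F_T$. This fixes $W$, the neighborhoods and the event of Lemma 4.1. The noise on $\mathcal A$ remains independent and centered. Let $z$ be the conditional mean of $Z$. Each $Z_{e'}$ has conditional variance at most $8/m$ and uses only the row of $e'$.

For a given $e$, the entries $e'$ with $W_{ee'}\ne0$ all lie in the column of $e$. They therefore lie in distinct rows, and the corresponding $Z_{e'}$ are conditionally independent. By (5), the conditional expectation of $\|W(Z-z)\|^2$ is at most $8|G|/m^2$.

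**Bias.** On the event of Lemma 4.1, restricting a horizontal neighborhood to $\mathcal A$ multiplies each weight by at most $8$. Jensen's inequality then gives $\|z-\theta\|^2\le8\operatorname{cost}(\mathcal N')$, so
$$
\|Wz-\theta\|^2\le2\|W(z-\theta)\|^2+2\|W\theta-\theta\|^2\le16\operatorname{cost}(\mathcal N')+8\operatorname{cost}(\mathcal N).
$$
Outside this event, $\|Wz-\theta\|^2\le4n^2$. For every pattern $G$ we have thus shown
$$
\mathbb E\Big[\sum_{e\in\mathcal Q}(\widetilde\Theta_e-\Theta_e)^2\,\Big|\,G\Big]\lesssim\frac{|G|}{m^2}+\Lambda^2|G|^{1-2\alpha}(mn)^{2\alpha}+\Lambda^{9/2}n^{3/2}.\tag{6}
$$

**From the pattern to the risk.** By construction, $\widehat\Theta_e$ is independent of $A_e$ and of the label of $e$. It equals $\widetilde\Theta_e$ on the event $\{e\in\mathcal Q\}$, which has probability $p_e/4$. Hence
$$
\sum_ep_e\,\mathbb E(\widehat\Theta_e-\Theta_e)^2=4\,\mathbb E\sum_{e\in\mathcal Q}(\widetilde\Theta_e-\Theta_e)^2 .
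$$
The right side of (6) is concave in $|G|$, and $\mathbb E|G|=n\Delta$. Therefore
$$
\mathcal R(\widehat\Theta)\lesssim m^{-2}+\Lambda^2(m/\Delta)^{2\alpha}+\Lambda^{9/2}\sqrt n/\Delta ,
$$
and the choice of $m$ gives the result. ∎

### A.3 Proof of Proposition 4.3

**Approximation.** Define $\Theta^{(l)}$ by replacing each $u_i$ with the center of its dyadic cube of side $2^{-l}$. Its entries are within $2^{-l\gamma}$ of those of $\Theta$. With $\Theta^{(-1)}=0$, the difference $\Theta^{(l)}-\Theta^{(l-1)}$ has at most $2^{ld}$ distinct rows, and its entries are bounded by $2^{-l\gamma}$.

A matrix with $k$ distinct rows and entries bounded by $b$ has max norm at most $b\sqrt k$: take for $x_i$ the indicator vector of the type of row $i$. Since $\gamma\le d/2$, it follows that, for $k=2^{ld}$,
$$
\|\Theta^{(l)}\|_{\max}\le(l+1)k^{1/2-\alpha}=:\rho .
$$
We choose $l$ so that $k\asymp\Delta^{1/(1+2\alpha)}$.

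**Estimation.** Least squares minimizes
$$
L(X)=\sum_eA_e\big[(X_e-\Theta_e)^2-2\xi_e(X_e-\Theta_e)\big],\qquad\text{where }\ \mathbb EL(X)=\|X-\Theta\|_p^2 .\tag{7}
$$
The minimizer $\widehat X$ thus satisfies $\mathbb E\|\widehat X-\Theta\|_p^2\le Nk^{-2\alpha}+\mathbb E\sup_X(\mathbb EL-L)(X)$. By symmetrization and contraction, with independent uniform signs $\varepsilon_e$, the last term is at most
$$
8\,\mathbb E\sup_X\sum_eA_e\varepsilon_eX_e+2\,\mathbb E\sup_X\sum_eA_e\xi_eX_e .
$$
Grothendieck's inequality states that $\sup_{\|X\|_{\max}\le\rho}\langle M,X\rangle\le2\rho\max_{x,y\in\{\pm1\}^n}x^\top My$ for every real matrix $M$. Given $G$, each resulting maximum is over $4^n$ sub-Gaussian variables with variance proxy $|G|$. The display is therefore $\lesssim\rho\sqrt{nN}$. The risk is $\lesssim k^{-2\alpha}+\rho/\sqrt\Delta\lesssim\Lambda\,\Delta^{-2\alpha/(1+2\alpha)}$. ∎

## Appendix B. Proofs of the Low-Degree Lower Bounds

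### B.1 A Cumulant Bound

The following lemma adapts the bound of Schramm and Wein (2022) to sign-valued signals and coordinate degree.

**Lemma B.1.** *Let $S$ be a random vector in $\{\pm1\}^{\mathcal I}$, with $\mathcal I$ finite. Given $S$, let the vectors $Y_c\sim N(S_c\mu_c,I)$ be independent, where the $\mu_c$ are fixed and $\|\mu_c\|^2\le1/4$. Fix $c_0\in\mathcal I$. For $H\subset\mathcal I$, let $\kappa_H$ be the joint cumulant of the $|H|+1$ variables $S_{c_0},(S_c)_{c\in H}$. If $g$ is a finite sum of square-integrable functions of at most $D$ vectors $Y_c$ each, then*
$$
\mathbb E(g-S_{c_0})^2\ge1-\sum_{|H|\le D}\kappa_H^2\prod_{c\in H}2\|\mu_c\|^2 .
$$

*Proof.* Let $\varphi_{c,\pm}$ be the density of $N(\pm\mu_c,I)$, and set
$$
h_c=\frac{\varphi_{c,+}(Y_c)-\varphi_{c,-}(Y_c)}{2\varphi_{c,S_c}(Y_c)},\qquad U=\sum_{|H|\le D}\kappa_H\prod_{c\in H}h_c .
$$
Given $S$, the $h_c$ are independent and centered, with second moment $(\exp(4\|\mu_c\|^2)-1)/4\le2\|\mu_c\|^2$. Hence $\mathbb EU^2$ is at most the sum in the statement.

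Let $\bar g(s)$ be the mean of $g$ when the signs equal $s\in\{\pm1\}^{\mathcal I}$. This is a multilinear polynomial of degree at most $D$, and $\mathbb E[g\prod_{c\in H}h_c\mid S]=\partial_H\bar g(S)$. Writing $S^K=\prod_{c\in K}S_c$, the moment–cumulant relation reads
$$
\mathbb E[S_{c_0}S^K]=\sum_{H\subset K}\kappa_H\,\mathbb E\,S^{K\setminus H}.
$$
Applied to each monomial of $\bar g$, it gives $\mathbb E[S_{c_0}g]=\mathbb E[Ug]$. Thus $\mathbb E(g-S_{c_0})^2=1-2\mathbb E[Ug]+\mathbb Eg^2\ge1-\mathbb EU^2$. ∎

Below, the law of $S$ depends on a random matrix $B$. For $|H|=t$, put $q=t+1$. The cumulant is a sum over the partitions $\mathcal P$ of its $q$ arguments:
$$
\kappa_H=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{P\in\mathcal P}M_P,\qquad M_P=\mathbb E\Big[\prod_{c\in P}S_c\,\Big|\,B\Big].
$$
The absolute values of the coefficients sum to at most $q^q$, so
$$
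\mathbb E_B\,\kappa_H^2\le q^{2q}\max_{\mathcal P}\mathbb E_B\prod_{P\in\mathcal P}M_P^2 .\tag{8}
$$

### B.2 The Prior

Let $k=r^d$ for an integer $r\ge1$. Cut $[0,1]^d$ into $k$ equal cubes, and let $a(u)\in[k]$ be the index of the cube containing $u$. For $B$ uniform on $\{\pm1\}^{k\times k}$, define
$$
f_B(u,v)=\delta\,B_{a(u)a(v)}\,\psi(u)\psi(v),\qquad\psi(u)=\prod_{l=1}^d\sin(2\pi r u^{(l)}),
$$
where $u^{(l)}$ is the $l$-th coordinate of $u$. Since $\psi$ vanishes on the faces of the cubes, $f_B$ is $4\pi dr\delta$-Lipschitz in the supremum norm. It is also bounded by $\delta$. It therefore satisfies Assumption 2.1 whenever
$$
\delta\le k^{-\alpha}/(4\pi d).\tag{9}
$$
For uniform $u$, the variables $a(u)$, $\operatorname{sign}\psi(u)$ and $|\psi(u)|$ are independent. The first two are uniform, and $\mathbb E\psi(u)^2=2^{-d}$.

### B.3 Proof of Theorem 5.1

Take a $d$-th power $k\ge2$ with $k\asymp\Delta^{1/(1+\alpha)}$, so that $\Delta/k\asymp k^\alpha$. Let $\delta^2=c_1D^{-12}k^{-2\alpha}$ for a small constant $c_1$. Then (9) holds. It suffices to prove that the mean squared error at any entry $e_0=(i_0,j_0)$ of a diagonal block is $\gtrsim\delta^2$.

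**Reduction to two hidden permutations.** Within this block, generate the cube indices as $a(u_i)=\pi(a_i)$ and $a(v_j)=\pi'(b_j)$. Here the $a_i,b_j$ are uniform in $[k]$, the permutations $\pi,\pi'$ of $[k]$ are uniform, and all are independent. Condition on $B$, on $G$, on all $a_i,b_j,\psi(u_i),\psi(v_j)$, and on the data of the other blocks. The permutations remain independent and uniform.

For a cell $c=(x,y)\in[k]^2$, collect in a vector $Y_c$ the observed values of the block with $(a_i,b_j)=(x,y)$. This is the model of Lemma B.1 with $S_c=B_{\pi(x)\pi'(y)}$. The target is $\Theta_{e_0}=\delta\psi(u_{i_0})\psi(v_{j_0})S_{c_0}$, where $c_0=(a_{i_0},b_{j_0})$. An estimator of degree at most $D$ is a sum of functions of at most $D$ cells.

By a Chernoff bound, with probability at least $1/2$, each value in $[k]$ is taken by at most $C(\Delta/k+\log k)\lesssim k^\alpha$ of the $a_i$, and likewise for the $b_j$. On this event,
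$$
\|\mu_c\|^2\le b:=Cc_1D^{-12}\quad\text{for all }c .
$$
The event is independent of $B$ and of the values of $\psi$. For $c_1$ small, Lemma B.1 gives
$$
\mathbb E(\widehat\Theta_{e_0}-\Theta_{e_0})^2\ge\tfrac12\,4^{-d}\delta^2\Big(1-\sum_{|H|\le D}(2b)^{|H|}\,\mathbb E_B\kappa_H^2\Big).\tag{10}
$$
By symmetry, the sum does not depend on $c_0$.

**Moments.** View cells as edges of the complete bipartite graph on $k+k$ vertices. For a part $P$ in (8), let $P^\circ$ be its set of edges, with $c_0$ deleted if it occurs twice. As $S_{c_0}^2=1$, the moment $M_P$ is a polynomial in $B$ of degree $|P^\circ|$.

Moreover, $\mathbb E_BM_P^2$ is the probability that two independent pairs of permutations map $P^\circ$ to the same edge set. This requires the images of the vertex sets to coincide. If $P^\circ$ touches $\nu_1$ rows and $\nu_2$ columns, then
$$
\mathbb E_BM_P^2\le\binom k{\nu_1}^{-1}\binom k{\nu_2}^{-1}\le(q/k)^{\nu_1+\nu_2}.
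$$

Bonami's inequality states that $\|M\|_{L^z}\le(z-1)^{j/2}\|M\|_{L^2}$ for $z\ge2$ and any polynomial $M$ of degree at most $j$ in independent uniform signs (O'Donnell, 2014, Theorem 9.21). Combined with Hölder's inequality for $z=2|\mathcal P|$, it yields
$$
\mathbb E_B\prod_PM_P^2\le(2q)^q\prod_P\mathbb E_BM_P^2 .
$$
Let $\nu$ be the number of vertices of $H$ other than the endpoints of $c_0$. Each of them belongs to some $P^\circ$, so the vertex counts of the sets $P^\circ$ sum to a number between $\nu$ and $2q$. By (8),
$$
\mathbb E_B\kappa_H^2\le2^qq^{5q}k^{-\nu}.
$$

**Summation.** For $1\le t\le D$ and $0\le\nu\le2t$, there are at most $(2k)^\nu(2t+2)^{2t}$ sets $H$ with these parameters. The powers of $k$ cancel. As $q\le2t\le2D$, the sets of size $t$ contribute at most $(CD^{12}b)^t$ to the sum in (10). For $c_1$ small, these contributions total at most $1/4$. The empty set contributes $\mathbb E_B(k^{-2}\sum_{x,y}B_{xy})^2=k^{-2}\le1/4$. The right side of (10) is thus at least $4^{-d-1}\delta^2$. ∎

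### B.4 Proof of Proposition 5.2

Let $k$ be the largest $d$-th power not exceeding $\min\{\Delta^{1/(1+2\alpha)},\sqrt n\}$, and let $\delta^2=c_1D^{-14}k/\Delta$. Since $k/\Delta\le k^{-2\alpha}$, condition (9) holds for $c_1$ small.

Fix an entry $e_0$, and condition on $B$, on $G$ and on all $|\psi(u_i)|,|\psi(v_j)|$. The sign of $\Theta_{ij}$ is $S_{ij}=x_iy_jB_{a_ib_j}$, where the signs $x_i,y_j$ and the indices $a_i,b_j\in[k]$ are independent and uniform. Apply Lemma B.1 with one coordinate per entry, so that $|\mu_e|\le\delta A_e$. Averaging over the conditioning gives
$$
\mathbb E(\widehat\Theta_{e_0}-\Theta_{e_0})^2\ge4^{-d}\delta^2\Big(1-\sum_{|H|\le D}(2\delta^2\Delta/n)^{|H|}\,\mathbb E_B\kappa_H^2\Big).\tag{11}
$$

**Vanishing cumulants.** Let $\bar H$ be the bipartite multigraph formed by $H$ and $e_0$, with $q=t+1$ edges and $\nu$ vertices. If it is disconnected, the arguments of $\kappa_H$ split into two families that are independent given $B$, and $\kappa_H=0$. If a vertex has odd degree, flipping its sign shows that $\kappa_H=-\kappa_H$. We may therefore suppose that $\bar H$ is connected with even degrees. In particular $t\ge1$ and $\nu\le q$.

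**Moments.** Fix a partition $\mathcal P$. Let $\Gamma$ be the vertex-disjoint union of two copies of each part. It has $2q$ edges, $w\le4q$ vertices and, say, $z$ components. Spanning forests of the parts together connect $\bar H$, so $w-z\ge2(\nu-1)$.

Each $M_P$ is either zero or equal to $\mathbb E[\prod_{(i,j)\in P}B_{a_ib_j}\mid B]$. Hence $\mathbb E_B\prod_PM_P^2$ is at most the probability that, under a uniform labeling of the vertices of $\Gamma$ by $[k]$, every pair of labels occurs on an even number of edges.

The image of such a labeling is a bipartite graph with at most $q$ distinct edges and at most $z$ components. It thus has at most $q+z$ vertices. Choosing first which vertices coincide and then their labels, we find at most $w^wk^{q+z}$ such labelings out of $k^w$. By (8),
$$
\mathbb E_B\kappa_H^2\le q^{2q}(4q)^{4q}k^{q-2\nu+2}.
$$

**Summation.** There are at most $(2n)^{\nu-2}q^{2t}$ sets $H$ with parameters $(t,\nu)$. Since $k^2\le n$ and $\nu\le q$,
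$$
n^{\nu-2}k^{q-2\nu+2}\le(n/k)^{q-2}\le(n/k)^t .
$$
Using $q\le2t\le2D$, the sum in (11) is at most $\sum_{t\ge1}(CD^{14}\delta^2\Delta/k)^t$. This is at most $1/2$ for $c_1$ small, so the error at $e_0$ is $\gtrsim\delta^2$. ∎

## Appendix C. Proof of Proposition 5.4

**Upper bound.** Let $k=\lceil N^{1/(2+2\alpha)}\rceil$. Let $\mathcal M$ be the set of matrices with at most $k$ distinct rows, at most $k$ distinct columns, and values in $k^{-1}\mathbb Z\cap[-1,1]$. Then $\log|\mathcal M|\lesssim\Lambda(n+k^2)$, and some $X^*\in\mathcal M$ is entrywise within $Ck^{-\alpha}$ of $\Theta$.

Let $\widehat X$ minimize the criterion (7) over $\mathcal M$. For $X\in\mathcal M$ and $x_e=X_e-\Theta_e\in[-2,2]$,
$$
\mathbb E\exp(-L(X)/4)\le\prod_e\big(1-p_e+p_e\exp(-x_e^2/8)\big)\le\exp\big(-\|X-\Theta\|_p^2/16\big).
$$
Hence $\mathbb E\exp\big(\|\widehat X-\Theta\|_p^2/16-L(\widehat X)/4\big)\le|\mathcal M|$. Jensen's inequality and $L(\widehat X)\le L(X^*)$ give
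$$
\mathbb E\|\widehat X-\Theta\|_p^2\le4\|X^*-\Theta\|_p^2+16\log|\mathcal M| .
$$
Dividing by $N$ proves the claim.

**Lower bound.** Use standard Gaussian noise and the prior of Section B.2. Take for $k$ the largest $d$-th power not exceeding $N^{1/(2+2\alpha)}\le n$, and let $\delta^2=c_1k^{-2\alpha}$. Fix an entry $(i,j)$. Reveal $G$, the latent positions, and all of $B$ except the sign $B_{a(u_i)a(v_j)}$.

The expected number of observations involving this sign is at most $(\Delta/n)(1+n/k)^2\lesssim k^{2\alpha}$. For $c_1$ small, Markov's inequality shows that this number is at most $1/(4\delta^2)$ with probability at least $1/2$, independently of the values of $\psi$. On that event, these observations form a single coordinate with $\|\mu\|^2\le1/4$. The other observations are conditionally independent of the sign and of this coordinate. Lemma B.1 with $|\mathcal I|=D=1$ then applies to every estimator of finite risk, and bounds the error on the sign below by $1/2$. The risk is therefore $\gtrsim\delta^2\asymp N^{-\alpha/(1+\alpha)}$. ∎
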